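# Identifying Subsampled Causal Dynamics through Unknown Nonstationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

When a time series is recorded only at every $k$-th step of the process that generates it, the one-step causal mechanisms are known to be identifiable for linear non-Gaussian models with known $k$. For nonlinear systems, however, existing results recover a graph or a class of graphs, and leave the mechanisms and the rate $k$ undetermined. We show that *unobserved* Markov switching between mechanisms removes this ambiguity. With two or more hidden regimes and any causal graphs with self-loops, the law of the subsampled series generically determines the rate, the regime chain and every one-step transition density, without parametric assumptions. For slowly switching regimes we give explicit sufficient conditions and a reconstruction. With a single regime, the same statement fails on an open dense set.

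## 1 Introduction

Many systems are measured more slowly than they evolve. Macroeconomic indicators are published quarterly, and a brain scan skips many rounds of neural interaction. In the recorded series, indirect effects look direct and delayed effects look instantaneous. Predicting the outcome of an intervention requires the mechanisms at the timescale on which they act.

These mechanisms have been identified for linear models with non-Gaussian noise and a known subsampling rate [2, 3]. Without linearity, graphical methods return an equivalence class of graphs [4–6], and proxy variables identify the summary graph of a time-invariant system [7]. None of these nonlinear results identifies the transition law itself. The obstacle is that a Markov kernel has many roots.

Real systems also change over time. An economy moves between expansion and recession, and nobody records the moment of the change. This appears to make the problem harder, since a switch may fall between two measurements. For fully sampled data, however, Song et al. [1] use such changes as a resource: they first identify the hidden regime process, and then treat the regime as the auxiliary variable of nonlinear ICA. This leads us to ask:

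> ***Can unobserved regime changes reveal the causal mechanisms, and the number of steps, hidden between two measurements?***

We answer positively by carrying their two-step strategy over to subsampling. We first identify the regimes and the rate (Theorem 1). We then use past regimes as instruments for the states that were never recorded (Theorem 2). Our contributions are as follows.

- To our knowledge, we give the first nonparametric identifiability result for the mechanisms and the rate of a uniformly subsampled causal process. It allows feedback loops and graphs that change with the regime.
- We prove that identifiability is generic for every family of graphs with self-loops, even against competing models with other graphs or instantaneous dependence (Theorem 3).
- We show that switching is necessary for this conclusion (Proposition 1).

## 2 Problem Formulation

### 2.1 Subsampled Time Series Generative Model

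Let $(\mathcal X,\mu)$ be a standard probability space. A hidden regime $c_t\in[K]=\{1,\dots,K\}$ follows a Markov chain with transition matrix $A$, unaffected by past states. Given $c_t$ and the past, the state is drawn as
$$\mathbf x_t\sim p_{c_t}(\mathbf x_{t-1},\cdot),\tag{1}$$
where $p_1,\dots,p_K$ are bounded transition densities with respect to $\mu$. The pair $(c_t,\mathbf x_t)$ is run in a stationary law, with density $\pi(x)=(\pi_c(x))_{c}$. As in [1], nonstationarity refers to the change of mechanism with $c_t$. We observe only
$$\dots,\ \mathbf x_{-k},\ \mathbf x_0,\ \mathbf x_k,\ \mathbf x_{2k},\ \dots\tag{2}$$
for an unknown integer $k\ge1$. We call such a specification a *model*.

Let $P_c$ be the operator with kernel $p_c$. On $L^2(\mu;\mathbb C^K)$ define
$$D=\operatorname{diag}(P_1,\dots,P_K),\qquad Q=AD,\qquad W=Q^k .$$
Then $Q$ is the transition operator of $(c_t,\mathbf x_t)$. Densities are rows $\ell$, functions are columns $r$, and $\ell r=\int\ell(x)r(x)\,d\mu$. Scalar and matrix functions of $x$ act by multiplication. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_c$ for the basis vectors, and $I_c=\mathbf e_c\mathbf e_c^\top$.

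### 2.2 Identifiability at the Causal Timescale

**Definition 1 (Identifiable subsampled process).** Two models are *observationally equivalent* if they give the sequence (2) the same law. A model is *identifiable* within a class if every equivalent member of the class with $\hat K\le K$ regimes satisfies $\hat K=K$, $\hat k=k$ and, after relabeling, $\hat A=A$ and $\hat p_c=p_c$ almost everywhere.

Some bound on $\hat K$ is unavoidable, because a block of $k$ regimes can be read as one regime with $K^k$ values at rate one. The densities $p_c$ determine the causal graph of each regime.

## 3 Identifiability Theory

We identify (1) the regimes and the rate and (2) the mechanisms, and then show that the assumptions are generic. In Theorems 1 and 2 the true model has $K\ge2$ and all $A_{cd}>0$. All proofs are in Appendix A.

### 3.1 Identifiability of Hidden Regimes and the Subsampling Rate

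On constant functions $Q$ acts as $A$, so the eigenvalues of $A$ are among those of $Q$.

**Definition 2 (Slow regimes).** A model is *slow* if these $K$ eigenvalues are nonzero and exceed in modulus all remaining eigenvalues of $Q$, counted with algebraic multiplicity.

Regimes then outlast the memory of the state. It suffices that all eigenvalues of $A$ exceed $\delta=\sup_{c,x,x'}\mathrm{TV}(p_c(x,\cdot),p_c(x',\cdot))$ in modulus, because $Q$ contracts the seminorm $\max_c\operatorname{diam}(r_c)$ by the factor $\delta$.

We also need the mechanisms to differ enough. Call a pair $\epsilon=(c,d)\in[K]^2$ a *step*. A cyclic word $w\in[K]^{\mathbb Z/L}$ has steps $\epsilon_t=(w_t,w_{t+1})$ and weight $A_w=\prod_tA_{w_tw_{t+1}}$. Let $a=(a_1,a_2,a_3)$ be positive multiples of $k$ with sum $L$. For a real symmetric function $\Phi$ of three steps, put
$$\Theta_a(\Phi)=\sum_{w}A_w\operatorname{tr}(P_{w_1}\cdots P_{w_L})\,\Phi(\epsilon_0,\epsilon_{a_1},\epsilon_{a_1+a_2}).\tag{3}$$
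A function of $q$ steps $(c_i,d_i)$ is a *coboundary* if it has the form $g(c_1,\dots,c_q)-g(d_1,\dots,d_q)$. Rotating $w$ shows that every $\Theta_a$ vanishes on coboundaries.

**Theorem 1 (identifiability of the regimes and the rate).** *Suppose the true model is slow and the following assumptions hold.*

*(i) There are bounded real functions $u_1,\dots,u_K,v_1,\dots,v_K$ such that the matrix with entries $\pi(x)\mathbf 1\cdot\mathbb E[u_i(\mathbf x_{-k})v_j(\mathbf x_k)\mid\mathbf x_0=x]$ is invertible for almost every $x$.*

*(ii) The only symmetric $\Phi$ on which all $\Theta_a$ vanish are coboundaries.*

*Then every equivalent slow model with $\hat K\le K$ has $\hat K=K$ and $\hat k=k$. After relabeling, it also has $\hat A=A$, $\hat\pi=\pi$ and $\hat W=W$.*

Assumption (i) says that all $K$ regimes are visible in the dependence between past and future. Assumption (ii) is a finite-dimensional rank condition: the functionals (3) have the largest rank they can have.

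### 3.2 Identifiability of the One-Step Mechanisms

No two consecutive states are observed when $k\ge2$. The regime history nevertheless links them.

**Theorem 2 (identifiability of the mechanisms).** *Suppose, in addition to the assumptions of Theorem 1:*

*(iii) For each regime $d$, the only $\varphi\in L^2(\mu)$ satisfying*
$$\mathbb E[\varphi(\mathbf x_0)\mid c_1=d,\ c_{1-k}=d_1,\ \dots,\ c_{1-mk}=d_m]=0\tag{4}$$
*for all $m\geq 0$ and all $d_1,\dots,d_m$ is $\varphi=0$.*

*Then the model is identifiable among slow models.*

Given the regime history in (4), the law of $\mathbf x_0$ can be computed from $(\pi,W,A)$. So can the law of $\mathbf x_1$, by shifting the sampling grid one step. The kernel $p_d$ carries the first law to the second, and (iii) says that there are enough histories to determine it.

The assumptions are unchanged by an invertible transformation of the state. The theorems therefore also apply to a nonlinear mixture $\mathbf x_t=\mathbf g(\mathbf z_t)$, where they supply the regime-wise one-step kernels from which the demixing step of [1] starts.

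### 3.3 Generic Identifiability

Let $\mathcal X=[0,1]^n$ with Lebesgue measure. Fix an integer $\kappa\ge0$ and parent sets $\mathbf{Pa}_c(i)\subseteq[n]$ with $i\in\mathbf{Pa}_c(i)$. Let $\mathcal M$ consist of all positive stochastic matrices $A$ together with mechanisms
$$p_c(x,y)=\prod_{i=1}^np_{c,i}(y_i\mid x_{\mathbf{Pa}_c(i)}),\tag{5}$$
where the $p_{c,i}$ are positive $C^\kappa$ conditional densities. With the $C^\kappa$ topology, $\mathcal M$ is a Baire space. A subset is *residual* if it contains a countable intersection of open dense sets.

**Theorem 3 (generic identifiability).** *Let $K\ge2$.*

*(a) There is a residual subset of $\mathcal M$ whose members, for every $k\ge1$, satisfy (i)–(iii) and are identifiable among all models. Neither model is assumed slow, and the competitor need not have the form (5).*

*(b) Suppose instead that each variable takes $N+1$ values, with $N\ge N_0(K,k)$. Then (i)–(iii) hold for Lebesgue-almost every parameter in (5). Hence almost every slow model is identifiable among slow models.*

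With $K=1$ the rate is never identifiable for $k\ge2$, since $P$ at rate $k$ is equivalent to $P^k$ at rate one. Knowing the rate does not restore the conclusion.

**Proposition 1 (a single regime is not enough).** *Let $K=1$ and $k\ge2$. Every model in an open dense subset of $\mathcal M$ is equivalent to a model with the same $k$ and a different transition density.*

## 4 Reconstruction from the Observed Law

Under the assumptions of Theorem 2, the proofs give a population-level reconstruction with three modules.

**Regime Module.** Take the joint moments of an observed past and an observed future $m$ measurements later. As functions of $m$, they decompose along the spectrum of $W$. The part belonging to the $K$ leading eigenvalues yields $\pi$ and $W$ in an unknown constant basis of $\mathbb R^K$ (Lemma 1).

**Rate Module.** Find real matrices $E\ne F$, each with distinct eigenvalues, such that $(E+sI,F+sI)$ satisfies the trace identities (8) for all $s$. Scale each eigenbasis to sum to $\mathbf 1$. By Lemma 2 the two bases are $(\mathbf e_c)$ and $(A\mathbf e_c)$, and $|\det A|<1$ tells them apart. Since $W$ acts on constants as $A^k$, comparing determinants gives $k$.

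**Mechanism Module.** Solve the linear equations (9) for each $P_d$.

## 5 Related Work

**Causal Discovery from Subsampled Time Series.** Gong et al. [2] identify linear dynamics through non-Gaussianity, and Tank et al. [3] add instantaneous effects. Mlikota [8] characterizes the identified set of a scalar Gaussian autoregression. Anderson et al. [10] prove generic identifiability of linear systems when some coordinates are fully sampled. The closest nonparametric result is that of Liu et al. [7], who also assume self-loops and completeness. They recover the summary graph without switching, whereas we recover the kernels and the rate with it. The fact that a kernel commutes with its subsampled version, which we use repeatedly, was exploited by Barsotti et al. [11] for finite chains with known forbidden transitions.

**Identifiability of Hidden Regimes.** Hälvä and Hyvärinen [12] used a hidden Markov state as an auxiliary variable, relying on [13]. Song et al. [1] brought this idea to time-delayed causal processes. We borrow their strategy but use none of their theorems. Switching models are identified under distributional assumptions in [14, 15], and under rank and eigenvalue conditions in [16, 17]. All of these concern the dynamics at the measurement timescale. Our Lemma 1 adapts the classical argument that minimal realizations of a process are similar [18].

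**Instrumental Variables.** Assumption (iii) is a completeness condition in the sense of Newey and Powell [19]. Linking two variables that are never observed together is the idea of two-sample instrumental variables [20]. Reiter [9] uses observed instrumental processes for temporally incomplete *linear* models. Our instruments are hidden and our mechanisms are nonparametric.

## 6 Conclusion and Discussion

**Conclusion.** Hidden switching generically makes a subsampled nonlinear process identifiable at its own timescale, including the number of skipped steps.

**Limitation.** The regimes must be exogenous and Markov, and must be able to switch between measurements. Genericity on continuous spaces is topological, and our explicit conditions cover only slow models. The competitors in Proposition 1 need not factorize, so the single-regime problem restricted to the form (5) remains open. We give no finite-sample guarantees or experiments, and the inverse problem (9) is ill-posed.

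---

## Appendix A: Identifiability

### A.1 Hidden Regimes and the Subsampling Rate

**Lemma 1.** *Assume (i), and consider an equivalent model with $\hat K\le K$. Then $\hat K=K$, and $A,\hat A$ are invertible. There is a real matrix function $T(x)$, with $T$ and $T^{-1}$ bounded, such that*
$$T\mathbf 1=\mathbf 1,\qquad\hat\pi=\pi T,\qquad WT=T\hat W .$$
*If both models are slow, $T$ is constant.*

*Proof.* Let $\mathcal L$ and $\mathcal R$ be the linear spans of the pairs
$$(\pi\,\phi_0W\phi_1\cdots W\phi_m,\ \ \hat\pi\,\phi_0\hat W\phi_1\cdots\hat W\phi_m)\quad\text{and}\quad(\phi_0W\phi_1\cdots W\phi_m\mathbf 1,\ \ \phi_0\hat W\phi_1\cdots\hat W\phi_m\mathbf 1)$$
respectively, where the $\phi_j$ are bounded scalar functions. Equivalence gives $\ell r=\hat\ell\hat r$ for $(\ell,\hat\ell)\in\mathcal L$ and $(r,\hat r)\in\mathcal R$. Both spaces are closed under bounded scalar multipliers, so $\ell(x)r(x)=\hat\ell(x)\hat r(x)$ almost everywhere.

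The matrix in (i) is $[\ell_i(x)r_j(x)]$, with $\ell_i=\pi u_iW$ and $r_j=Wv_j\mathbf 1$. Hence $\hat K=K$, and each of the families $\ell_i(x)$, $r_j(x)$, $\hat\ell_i(x)$, $\hat r_j(x)$ is a real basis for almost every $x$. It follows that both coordinate projections of $\mathcal L$ and of $\mathcal R$ are dense in $L^2$. Since $r_j(x)$ lies in the range of $A$, that matrix is invertible, and likewise $\hat A$.

The operators $W,\hat W$ are compact, and $\ell W^mr=\hat\ell\hat W^m\hat r$ for all $m$. So $\ell(z-W)^{-1}r=\hat\ell(z-\hat W)^{-1}\hat r$ for large $|z|$, and by continuation for all $z$ outside the two spectra. Let $\Pi,\hat\Pi$ be the Riesz projections of $W,\hat W$ for the set of eigenvalues of $\hat A^{\hat k}$. Contour integration, followed by localization as above, gives
$$\ell(x)(\Pi r)(x)=\hat\ell(x)(\hat\Pi\hat r)(x).$$
The range of $\hat\Pi$ is finite-dimensional and contains the constants. By density, for each $c$ some pair in $\mathcal R$ has $\hat\Pi\hat r=\mathbf e_c$. Let the corresponding $\Pi r$ be column $c$ of $T$. It is bounded because it lies in the range of $W$. Then $\hat\ell=\ell T$ on $\mathcal L$.

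Exchanging the models gives a bounded $T'$ with $\ell=\hat\ell T'$. Evaluating on the bases shows that $T$ is real and $T'=T^{-1}$. The three identities follow from $\ell(x)\mathbf 1=\hat\ell(x)\mathbf 1$, from the pair $(\pi,\hat\pi)$, and from $\ell WT=\hat\ell\hat W=\ell T\hat W$.

If both models are slow, the constants form the spectral subspace of the $K$ leading eigenvalues for both $W$ and $\hat W$. The similarity $T$ preserves this subspace, so its columns are constant. ∎

For a real matrix $E$, define its *step function* by $e(c,d)=(EA)_{cd}/A_{cd}$.

**Lemma 2.** *Let $A$ be positive and invertible. Let $E,F$ have step functions $e,f$, with $e(1,1)\ne0$. If $e^{\otimes3}-f^{\otimes3}$ is a coboundary, then one of the following holds:*

1. *$E=F$;*
2. *$E$ is diagonal and $F=AEA^{-1}$;*
3. *$F$ is diagonal and $E=AFA^{-1}$.*

*Proof.* Taking all three steps equal to $(c,c)$ gives $e(c,c)=f(c,c)=:h_c$. For steps $\epsilon_j=(c_j,d_j)$ write $e_j=e(\epsilon_j)$, $f_j=f(\epsilon_j)$ and $\delta_j=e_j-f_j$. A coboundary telescopes when the three steps are made one at a time, so
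$$e_1e_2e_3-f_1f_2f_3=\delta_1h_{c_2}h_{c_3}+h_{d_1}\delta_2h_{c_3}+h_{d_1}h_{d_2}\delta_3.\tag{6}$$
Setting $\epsilon_3=(1,1)$ and dividing by $h_1$ gives
$$e_1e_2-f_1f_2=\delta_1h_{c_2}+h_{d_1}\delta_2.\tag{7}$$

Suppose $E\ne F$, and fix $\epsilon_1=(c,d)$ with $\delta_1\ne0$. With all steps equal to $\epsilon_1$, (7) and (6) give
$$e_1+f_1=h_c+h_d,\qquad e_1^2+e_1f_1+f_1^2=h_c^2+h_ch_d+h_d^2 .$$
Thus $\{e_1,f_1\}=\{h_c,h_d\}$. Exchanging $E$ and $F$ if necessary, assume $e_1=h_c$ and $f_1=h_d$.

The left side of (7) is $\delta_1e_2+f_1\delta_2$, so $e_2=h_{c_2}$ for every $\epsilon_2$. It also equals $\delta_2e_1+f_2\delta_1$, so (7) with the two steps exchanged gives $f_2=h_{d_2}$. That is, $EA=\operatorname{diag}(h)A$ and $FA=A\operatorname{diag}(h)$. ∎

*Proof of Theorem 1.* We use slowness only to know that $T$ is constant. Let $G$ be a real diagonal matrix with distinct entries, and set
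$$R=T\hat QT^{-1},\qquad B=T\hat AT^{-1},\qquad E=TGT^{-1},\qquad F=BEB^{-1}.$$
Then $R^{\hat k}=W$. Since $G$ commutes with $\hat D$, we also have $RE=FR$.

For $j_1,j_2,j_3\ge1$, the product $EW^{j_1}EW^{j_2}EW^{j_3}$ is of trace class, because $R$ is Hilbert–Schmidt. Move its last factor $R$ to the front by cyclicity of the trace, and then move it back through the product using $RE=FR$ and $RW=WR$. This gives
$$\operatorname{tr}(EW^{j_1}EW^{j_2}EW^{j_3})=\operatorname{tr}(FW^{j_1}FW^{j_2}FW^{j_3}).\tag{8}$$
Expanding $W=(AD)^k$ shows that the two sides are $\Theta_a(e^{\otimes3})$ and $\Theta_a(f^{\otimes3})$, with $a_i=kj_i$. By (ii), $e^{\otimes3}-f^{\otimes3}$ is a coboundary. Adding $sI$ to $G$ adds $s$ to $e$, so we may assume $e(1,1)\ne0$ and apply Lemma 2.

Note that $B\mathbf 1=\mathbf 1$ and $|\det B|\le1$. Restricting $WT=T\hat W$ to constants gives $B^{\hat k}=A^k$. Also $0<|\det A|<1$ by Perron's theorem.

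In case 1, $\hat A$ commutes with $G$, so it is diagonal and equals $I$. Then $A^k=I$, a contradiction. In case 3, $BA$ commutes with the diagonal matrix $F$, whose entries are distinct. So $BA$ is diagonal and fixes $\mathbf 1$. Thus $BA=I$, contradicting $|\det BA|<1$.

Hence case 2 holds. Since $TGT^{-1}$ is diagonal and $T\mathbf 1=\mathbf 1$, the matrix $T$ is a permutation. Relabel so that $T=I$, which gives $\hat\pi=\pi$ and $\hat W=W$. Now $\hat AG\hat A^{-1}=AGA^{-1}$, so $A^{-1}\hat A$ is diagonal and fixes $\mathbf 1$. Therefore $\hat A=A$. Finally, $|\det A|^{\hat k}=|\det A|^k$ gives $\hat k=k$. ∎

### A.2 One-Step Mechanisms

*Proof of Theorem 2.* Put $F_c=AI_cA^{-1}$, so that $QI_c=F_cQ$. Define
$$\nu=\pi F_{d_m}W\cdots F_{d_1}WAI_d,\qquad\rho=\pi I_{d_m}W\cdots I_{d_1}WI_d .$$
Since $F_cW=QI_cQ^{k-1}$, the only nonzero component $\nu_d$ of $\nu$ is the density of $\mathbf x_0$ on the conditioning event of (4). We have $AI_dD=QI_d$. Moving this factor $Q$ to the left and using $\pi Q=\pi$ gives $\nu D=\rho$, that is,
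$$\nu_dP_d=\rho_d.\tag{9}$$
Both $\nu$ and $\rho$ depend only on $(\pi,W,A)$. By Theorem 1, $\hat P_d$ also satisfies (9). By (iii), the $\nu_d$ span a dense subspace, so $\hat P_d=P_d$. ∎

### A.3 Genericity of the Assumptions

Let $b_0=1,b_1,\dots$ be the orthonormal polynomials on $[0,1]$, and put $b_\alpha(x)=\prod_ib_{\alpha_i}(x_i)$. Let $V_N$ be the span of the $b_\alpha$ with all $\alpha_i\le N$. Let $\mathcal M_N\subset\mathcal M$ consist of the models whose $p_{c,i}$ are polynomials of degree at most $N$ in each variable. The union of these sets is dense: approximate $p_{c,i}$ by a polynomial $\tilde p$ and replace it by $\tilde p+1-\int\tilde p\,dy_i$.

Each $\mathcal M_N$ is a convex open subset of a finite-dimensional affine space. By positivity, $1$ is a simple eigenvalue of $Q$, so $\pi$ is continuous on $\mathcal M$. On $\mathcal M_N$ it lies in $V_N^K$ and is rational in the parameters. A rational function that is nonzero at one point is nonzero on a dense open set of full measure. We therefore fix $k$ and a positive invertible $A$, and give one example for each assumption. Factors $p_{c,i}$ not specified in an example equal $1$.

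**Assumption (i).** Take $u_j=v_j=b_j(x_1)$, and let $\Delta(x)$ be the determinant in (i). On $\mathcal M_N$ it is a polynomial in $x$ with coefficients rational in the parameters. For small $\eta>0$, let
$$p_{c,1}=1+\eta\,b_c(x_1)b_c(y_1).$$
Then $\pi$ is constant, $\ell_j=\eta^kb_j(x_1)\,\pi(AI_j)^k$ and $r_j=\eta^kb_j(x_1)(AI_j)^k\mathbf 1$. These are nonzero multiples of $b_j(x_1)\mathbf e_j^\top$ and $b_j(x_1)A\mathbf e_j$, so $\Delta\not\equiv0$. Hence the open sets $\{\mu(\Delta=0)<1/j\}$ are dense in $\mathcal M$, and (i) is residual.

**Assumption (ii).** This is an open condition, and on $\mathcal M_N$ it is the nonvanishing of some polynomial minor. The example therefore need not be positive. For a cyclic word $w$ of length $L$, put
$$S_{a,w}(\Phi)=\sum_{t\in\mathbb Z/L}\Phi(\epsilon_t,\epsilon_{t+a_1},\epsilon_{t+a_1+a_2}).$$

*Claim. If a symmetric $\Phi$ is not a coboundary, then $S_{a,w}(\Phi)\ne0$ for some $(a,w)$ with $L$ arbitrarily large.*

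Let $o=(1,1)$. By inclusion–exclusion,
$$\Phi=\Phi_0+\sum_i\Phi_1(\epsilon_i)+\sum_{i<j}\Phi_2(\epsilon_i,\epsilon_j)+\Phi_3(\epsilon_1,\epsilon_2,\epsilon_3),$$
where $\Phi_q$ vanishes when one of its arguments is $o$. If $\Phi_0\ne0$, take the word of all ones. Otherwise some $\Phi_q$ with $q\ge1$ is not a coboundary. It then has a nonzero sum along some closed walk in $[K]^q$ based at $(1,\dots,1)$.

Take $a=(M,2M,4M)$, with $M$ a large multiple of $k$. In the word of all ones, write the $q$ coordinates of the walk starting at the first $q$ of the positions $0,M,3M$. Form the alternating sum of $S_{a,w}(\Phi)$ over the $2^q$ ways of resetting some of these patterns to ones. A rotation $t$ contributes only if its three marked steps meet every pattern. For $q=1$ the result is three times the sum along the walk. For $q\ge2$, the six differences of $\{0,1,3\}$ are distinct modulo $7$, so only $t$ near $0$ contributes, and the result is the sum along the walk. This proves the claim.

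Now take $p_{c,1}=1+\sum_{i,j\ge1}(H_c)_{ij}b_i(x_1)b_j(y_1)$, so that
$$\operatorname{tr}(P_{w_1}\cdots P_{w_L})=1+\operatorname{tr}(H_{w_1}\cdots H_{w_L}).$$
We build the matrices $H_c$ and a list of functionals $\Theta_a$, starting with both empty. Suppose the listed functionals vanish on a symmetric non-coboundary $\Phi$. Choose $(a,w)$ from the claim, with $L$ greater than all lengths in the list. Append to each $H_c$ an $L\times L$ diagonal block with entries $s\,1[w_t=c]$ at positions $(t-1,t)$, $t\in\mathbb Z/L$, and zeros elsewhere.

Products of fewer than $L$ of these blocks have trace zero, so the listed functionals do not change. The new functional $\Theta_a$ changes by $s^LA_wS_{a,w}$. Thus $\Theta_a(\Phi)\ne0$ for $s=0$ or $s=1$, and adding $\Theta_a$ to the list shrinks the common kernel. After finitely many rounds (ii) holds, with a matrix size depending only on $K$ and $k$. So (ii) is open and dense.

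**Assumption (iii).** Let $g(c)=\eta\,1[c=2]$ and
$$p_{c,i}=1+\sum_{j=1}^N\big(g(c)+\beta_{ij}b_j(x_i)\big)b_j(y_i),$$
with small $\eta>0$ and small distinct $\beta_{ij}>0$. Given the whole regime path, the coordinates evolve independently, and iterating their conditional means gives
$$\mathbb E[b_\alpha(\mathbf x_0)\mid\text{path}]=\prod_{i\in\operatorname{supp}\alpha}X(\beta_{i\alpha_i}),\qquad X(\beta)=\sum_{l\ge0}\beta^lg(c_{-l}).$$
Suppose a nonzero $\varphi=\sum\varphi_\alpha b_\alpha\in V_N$ satisfies (4). Let $q$ be the largest $|\operatorname{supp}\alpha|$ with $\varphi_\alpha\ne0$. Nonzero constants fail (4), so $q\ge1$.

Choose indices $2\le m_1<\dots<m_q<m$ with gaps at least $2$, and set all other $d_j$ to $1$. Take the $q$-fold difference of (4) between the choices $d_{m_u}=2$ and $d_{m_u}=1$, for $u=1,\dots,q$.

Write $X=Y_0+Y_1+\dots+Y_q$, where $Y_u$ for $u\ge1$ collects the times strictly between $1-(m_u+1)k$ and $1-(m_u-1)k$. Given the labels, these random functions of $\beta$ are independent, and only the law of $Y_u$ depends on $d_{m_u}$. The difference of $\mathbb EY_u(\beta)$ is $\beta^{k(m_u-1)}\chi(\beta)$ for a fixed polynomial $\chi$, whose coefficient of $\beta^{k-1}$ is $\eta$. Choose the $\beta_{ij}$ outside the roots of $\chi$.

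When the products are expanded, a term survives the differences only if it contains each of $Y_1,\dots,Y_q$, hence each exactly once. Therefore
$$\sum_{|\operatorname{supp}\alpha|=q}\varphi_\alpha\sum_{\gamma}\prod_{u=1}^q\chi(\gamma_u)\,\gamma_u^{k(m_u-1)}=0,$$
where $\gamma$ runs over the orderings of $\{\beta_{i\alpha_i}:i\in\operatorname{supp}\alpha\}$. No tuple $\gamma$ occurs twice in this double sum. Let the $m_u$ range over separated intervals of $nN$ consecutive integers. A tensor product of Vandermonde matrices with distinct nodes is invertible, so all these $\varphi_\alpha$ vanish, a contradiction.

The densities $\nu_d$ lie in $V_N$, so in this example finitely many of them span $V_N$. The same then holds on a dense subset of $\mathcal M_N$. Consequently, for each $(d,\alpha,j)$, the open set of models for which $b_\alpha$ is at distance less than $1/j$ from the span of the $\nu_d$ is dense in $\mathcal M$. On the intersection of these sets, (iii) holds.

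*Proof of Theorem 3(b).* Let $\mu$ be uniform, and replace the polynomials by an orthonormal basis $b_0=1,\dots,b_N$ with no zero entries. The whole parameter space now plays the role of $\mathcal M_N$. The three examples apply unchanged, and in the first one $\Delta(x)\ne0$ for every $x$. Thus (i)–(iii) hold outside a proper algebraic subset, and Theorem 2 applies. ∎

### A.4 Removing the Slowness Assumption

We use the following perturbation of a model in $\mathcal M_N$. Call a polynomial on $[0,1]$ *high* if it is orthogonal to all polynomials of degree at most $(n+1)N$. Let each $Z_{c,i}(x_i,y_i)$ be a sum of products of a high polynomial in $x_i$ and one in $y_i$. Replace $p_{c,i}$ by $p_{c,i}+tZ_{c,i}$. For small $t$ this is a nearby member of $\mathcal M$, because $i\in\mathbf{Pa}_c(i)$.

Expanding (5), the new transition operator is $\sum_{J\subseteq[n]}t^{|J|}Q_J$, where $Q_J$ uses $Z$ in the coordinates $J$. For $J\ne J'$ we have $Q_JQ_{J'}=0$. Indeed, in a coordinate belonging to exactly one of $J,J'$, a high polynomial is integrated against a polynomial of degree at most $(n+1)N$. The new $W$ is therefore a sum of mutually annihilating finite-rank operators $t^{k|J|}Q_J^k$. Since only $J=[n]$ carries the power $t^{kn}$, we obtain:

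(P) *If $\lambda\neq0$ is an algebraically simple eigenvalue of $Q_{[n]}^k$, then for all but finitely many $t$, the number $t^{kn}\lambda$ is an algebraically simple eigenvalue of the new $W$, with the same left and right eigenvectors.*

**Lemma 3.** *Fix $k$, regimes $c,d$, a multi-index $\alpha\ne0$ and $\tau>0$. On an open dense subset of $\mathcal M$, the operator $W$ has simple eigenvalues $\lambda,\lambda'$, a left eigenvector $\psi$ for $\lambda$ and a right eigenvector $\phi$ for $\lambda'$, such that*
$$0<|\lambda'|<\tau|\lambda|,\qquad\int\big\|\phi(x)\psi(x)-b_\alpha(x)A\mathbf e_d\mathbf e_c^\top\big\|\,dx<\tau .$$

*Proof.* Openness follows from the continuity of simple eigenvalues and their eigenvectors. For density, start in $\mathcal M_N$ and number the coordinates so that $\alpha_1>0$.

Choose high polynomials $s_i,s_i'$ of unit norm with $s_is_i'$ close to $b_{\alpha_i}$ in $L^1$, taking them equal if $\alpha_i=0$ and orthogonal otherwise. To obtain them, let $\sigma$ be a Rademacher function of large order. The functions $\sigma$ and $\sigma b_{\alpha_i}$ have the required norms, inner product and product, and are nearly orthogonal to the low-degree polynomials. Approximate them by polynomials in $L^2$ and apply Gram–Schmidt.

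For each regime $c'$ and a small $\zeta>0$, set
$$Z_{c',1}=1[c'=c]\,s_1\otimes s_1+\zeta\,1[c'=d]\,s_1'\otimes s_1',$$
$$Z_{c',i}=s_i\otimes s_i+\zeta\,1[\alpha_i>0]\,s_i'\otimes s_i'\qquad(i\ge2).$$
For $U\subseteq\operatorname{supp}\alpha$, let $s_U=\prod_{i\in U}s_i'(x_i)\prod_{i\notin U}s_i(x_i)$. On $s_U\mathbb C^K$, the operator $Q_{[n]}$ acts as $\zeta^{|U|}AI_d$ if $1\in U$ and as $\zeta^{|U|}AI_c$ otherwise. It vanishes on the orthogonal complement of these spaces.

For small $\zeta$, its largest eigenvalue $A_{cc}$ and its smallest nonzero eigenvalue $\zeta^{|\operatorname{supp}\alpha|}A_{dd}$ are simple, and their ratio is as small as we wish. All its eigenvalues are nonnegative, so simplicity survives taking $k$-th powers. The corresponding eigenvectors are $\psi=s_\emptyset\mathbf e_c^\top$ and $\phi=s_{\operatorname{supp}\alpha}A\mathbf e_d$. Now apply (P). ∎

*Proof of Theorem 3(a).* Intersect the residual sets of A.3 and the sets of Lemma 3 over all $k,c,d,\alpha$ and $\tau=1,\frac12,\frac13,\dots$. Take a model in this intersection and any equivalent model with $\hat K\le K$. By the proofs of Theorems 1 and 2, it suffices to show that $T$ from Lemma 1 is constant.

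Define $R,E,F$ as in the proof of Theorem 1. Now $E$ and $F$ are bounded matrix functions, and $R^{\hat k}=W$ and $RE=FR$ still hold. Take $\psi,\phi$ from Lemma 3. Since $R$ commutes with $W$ and the eigenvalues are simple, $\psi R=z\psi$ and $R\phi=z'\phi$, with $z^{\hat k}=\lambda$ and $z'^{\hat k}=\lambda'$. Hence $z\,\psi E\phi=z'\,\psi F\phi$, and so
$$\Big|\int\operatorname{tr}\big(E(x)\phi(x)\psi(x)\big)dx\Big|\le\tau^{1/\hat k}\,\Big|\int\operatorname{tr}\big(F(x)\phi(x)\psi(x)\big)dx\Big| .$$
The last integral stays bounded as $\tau\to0$. In the limit,
$$\int b_\alpha(x)\,(E(x)A)_{cd}\,dx=0\qquad\text{for all }c,d\text{ and all }\alpha\ne0 .$$
So $E=TGT^{-1}$ is constant. For almost all $x,x'$, the matrix $T(x')^{-1}T(x)$ then commutes with $G$ and fixes $\mathbf 1$, so it is the identity. ∎

### A.5 A Single Regime

*Proof of Proposition 1.* Consider the models for which $P$ has a simple nonreal eigenvalue $\lambda$ whose spectral projection $\Pi$ satisfies
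$$4|\lambda|\sup_{x,y}|\Pi(x,y)|<\min_{x,y}p(x,y).$$
This set is open, since the eigenvalue equations make the eigenfunctions continuous in the uniform norm.

To see that it is dense, apply the perturbation of A.4 with $Z_1=s\otimes s'-s'\otimes s$ and $Z_i=s\otimes s$ for $i\ge2$, where $s,s'$ are orthonormal high polynomials. By (P) at rate one, $\lambda=\sqrt{-1}\,t^n$ is simple for all but finitely many $t$, and $\Pi$ does not depend on $t$. The inequality holds for small $t$.

For a model in this set, let $\omega=\exp(2\pi\sqrt{-1}/k)$ and
$$\hat p(x,y)=p(x,y)+2\operatorname{Re}\big((\omega-1)\lambda\,\Pi(x,y)\big).$$
This kernel is positive and differs from $p$. It multiplies the eigenvalues $\lambda,\bar\lambda$ by $\omega,\bar\omega$ and agrees with $P$ on the complementary spectral subspace. Hence $\hat P$ is a Markov kernel with the same stationary law, and $\hat P^k=P^k$. ∎
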